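\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{tikz}
\usepackage[noadjust]{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fone}{\mathcal{F}_Z}
\newcommand{\Ftwo}{\mathcal{F}_{Z,NL}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Identifiability Condition for Nonlinear Acyclic Networks in Continuous Time with Full Excitations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
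This paper gives a short proof of a theorem of Anantharaman, Vizuete, Hendrickx and Mauroy on continuous-time networks with a known topology, additive dynamics on the edges and an input at every node. The theorem states that a directed acyclic graph (DAG) whose edge functions are analytic, not linear and zero at the origin is identifiable exactly when all its sinks are measured, and that it is enough to vary only constant inputs or only initial conditions. First, we determine the state of each unmeasured node from a single out-neighbor, the first one in a topological order, by differentiating one identity twice. We then read all the edge functions from the states. The proof needs no auxiliary lemma and treats both types of experiments at once. Finally, the same identity yields the known condition for trees, where nonzero linear functions are also allowed, and a necessary and sufficient condition for networks with cycles, for the same class of functions as for DAGs and piecewise constant inputs.
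\end{abstract}

\section{Introduction}\label{sec:introduction}

In a network of dynamical systems, a measured signal usually combines the effects of many edges. Before designing an experiment, one must therefore know whether the available sensors can determine the dynamics of each edge, even with perfect data. This is the identifiability problem. When every node has its own input (full excitation), it amounts to choosing the nodes to be measured. For linear dynamics, conditions in terms of the paths of the graph were obtained in \cite{hendrickx2019identifiability}, and they may require sensors at nodes other than the sinks.

For nonlinear dynamics in discrete time, Vizuete and Hendrickx showed that the sinks of a directed acyclic graph (DAG) are enough when the edge functions are sufficiently smooth, not linear and zero at the origin. They treated static interactions in \cite{vizuete2023nonlinear} and interactions with memory in \cite{vizuete2026nonlinear}. The latter work also covers cycles when the edge functions are additively separable.

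Anantharaman, Vizuete, Hendrickx and Mauroy proved the continuous-time result for DAGs \cite[Theorem~2]{anantharaman2026}, and theirs is the only earlier proof that we know. It starts from a node whose state is known and recovers all its in-neighbors in turn. For each of them, a dedicated experiment identifies the connecting edge, a result on periodic analytic functions \cite[Lemmas~3 and~4]{vizuete2023nonlinear} identifies the state, and a node-removal lemma \cite[Lemma~2]{anantharaman2026} deletes the in-neighbor so that the next one can be reached. This inner induction is then repeated for the nodes upstream.

In this work, we prove the same theorem with a single induction and without these lemmas. Three changes make this possible. First, instead of asking a known node to reveal all its in-neighbors, we let each unknown node use one out-neighbor, the first in a topological order. No other path leads to that out-neighbor, so no node has to be removed. Second, we differentiate with respect to time, which replaces the periodicity argument and does not require the edge to be known beforehand. Third, we postpone the identification of the edges until all the states are known, when it becomes a direct evaluation.

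Two ideas come from the earlier proofs: the use of an edge that is the only path between its endpoints \cite[Lemma~1]{vizuete2026nonlinear}, and the separation of one term of a sum by varying the excitation of one node \cite[Lemma~5]{vizuete2023nonlinear}. Both are also used in \cite{anantharaman2026}. The necessity of measuring the sinks is shown as in \cite[Proposition~1]{vizuete2026nonlinear}.

Section~\ref{sec:problem} recalls the setting, and Section~\ref{sec:DAG} contains the whole proof for DAGs. Sections~\ref{sec:trees} and~\ref{sec:cycles}, on which that proof does not depend, apply its main identity to trees and to networks with cycles. Section~\ref{sec:conclusions} concludes.

\section{Problem formulation}\label{sec:problem}

\subsection{Model class}

We use the model of \cite{anantharaman2026}. Let $\G=(\V,\E)$ be a weakly connected digraph with $\V=\{1,\ldots,n\}$ and $n\ge 2$. The edge $(i,j)$ goes from $j$ to $i$, and $\NN_i$ denotes the set of in-neighbors of $i$. Paths are directed and contain at least one edge. A node without out-neighbors is called a sink. The scalar states satisfy
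\begin{equation}\label{eq:model}
    \dot x_i=\sum_{j\in\NN_i}f_{i,j}(x_j)+u_i,\qquad \x(0)=\x^0,
\end{equation}
where $\x=(x_1,\ldots,x_n)^T$, the edge functions $f_{i,j}$ are unknown, and $\uu=(u_1,\ldots,u_n)^T$ is the vector of excitation signals.

\begin{assumption}\label{ass:graph}
The digraph $\G$ is given, and none of its edges carries the zero function.
\end{assumption}

\begin{assumption}[Full excitation]\label{ass:full}
Each $u_i$ is a locally integrable signal that can be chosen freely.
\end{assumption}

We label the nodes of a DAG in a topological order, so that $j<i$ for every $j\in\NN_i$. For continuous edge functions, the equations \eqref{eq:model} can then be integrated one after the other. Hence they have a unique solution for all $t\ge0$, and the well-posedness assumed in \cite{anantharaman2026} is automatic.

\subsection{Identifiability}

An experiment is a choice of $\x^0$ and $\uu$. We compare two sets of edge functions $\{f\}$ and $\{\tilde f\}$ on $\G$ in the same experiment, and mark with a tilde everything generated by the second set.

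\begin{definition}[Identifiability]\label{def:identifiability}
The network is identifiable in a class $\F$ from a family of experiments if the following holds for all $\{f\}$ and $\{\tilde f\}$ in $\F$: if $x_i(t)=\tilde x_i(t)$ for every measured node $i$, every time $t$ and every experiment of the family, then $f_{i,j}=\tilde f_{i,j}$ for every edge. If no family is specified, all the experiments are allowed.
\end{definition}

\begin{definition}[Classes of functions $\Fone$ and $\Ftwo$]
The class $\Fone$ consists of the analytic functions $f:\R\to\R$ with $f(0)=0$. The class $\Ftwo$ consists of the functions in $\Fone$ that are not linear, that is, those with $f''\not\equiv0$.
\end{definition}

Two families of experiments are considered in \cite{anantharaman2026}. Each is parametrized by a vector $\p\in\R^n$:
\begin{itemize}
    \item[(a)] zero initial conditions and constant excitation signals, $\x^0=0$ and $\uu=\p$;
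    \item[(b)] multiple initial conditions and zero excitation signals, $\x^0=\p$ and $\uu=0$.
\end{itemize}
Set $w(t)=t$ for (a) and $w(t)=1$ for (b). In both cases, \eqref{eq:model} reads
\begin{equation}\label{eq:integral}
    x_i(t)=w(t)\,p_i+\int_0^t\sum_{j\in\NN_i}f_{i,j}(x_j(\tau))\,d\tau .
\end{equation}
In a DAG, the integral depends on $p_k$ only if $k$ has a path to $i$, and so it involves only $p_1,\ldots,p_{i-1}$. In particular, for a fixed $t>0$, we can give $x_i(t)$ any real value by changing $p_i$ alone.\footnote{By \eqref{eq:integral}, the states are continuous in $\p$. Requiring the constant signals in (a) to be nonzero therefore changes nothing, since equality of the measurements extends to all $\p\in\R^n$.}

\section{Identifiability of directed acyclic graphs}\label{sec:DAG}

The difficulty in a DAG is that a node can influence another one along several paths. In Fig.~\ref{fig:dag}, the parameter $p_2$ affects both $f_{4,2}(x_2)$ and $f_{4,3}(x_3)$ in the equation of node~4. In the equation of node~3, however, it affects only $f_{3,2}(x_2)$. The reason is that 3 is the smallest out-neighbor of 2, and such a choice is available for every node that is not a sink.

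\begin{figure}[!ht]
\centering
\begin{tikzpicture}[
  nd/.style={circle,draw=black!60,fill=black!5,very thick,minimum size=7mm},
  ms/.style={circle,draw=black!60,fill=green!30,very thick,minimum size=7mm}]
\node[nd](n1) at (0,0){1};
\node[nd](n2) at (2.2,0){2};
\node[nd](n3) at (4.4,0){3};
\node[ms](n4) at (6.6,0){4};
\draw[->,blue,very thick] (n1) to node[below]{$f_{2,1}$} (n2);
\draw[->,blue,very thick] (n2) to node[above,pos=0.35]{$f_{3,2}$} (n3);
\draw[->,blue,very thick] (n3) to node[above]{$f_{4,3}$} (n4);
\draw[->] (n1) to[bend left=45] node[above]{$f_{3,1}$} (n3);
\draw[->] (n2) to[bend right=45] node[below]{$f_{4,2}$} (n4);
\end{tikzpicture}
\caption{A DAG with a measured sink (green). The states are determined from right to left along the thick edges, which join each node to its smallest out-neighbor.}
\label{fig:dag}
\end{figure}

\begin{theorem}[Directed acyclic graphs {\cite[Theorem~2]{anantharaman2026}}]\label{th:DAG}
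Let $\G$ be a DAG satisfying Assumptions~\ref{ass:graph} and~\ref{ass:full}. Then $\G$ is identifiable in $\Ftwo$ if and only if every sink is measured. In that case, it is identifiable from the experiments (a) alone, and from the experiments (b) alone.
\end{theorem}

\begin{proof}
If a sink is not measured, multiplying the function on one of its incoming edges by 2 changes no measurement. Conversely, fix one of the families (a) and (b), and suppose that $\{f\}$ and $\{\tilde f\}$ give the same states at the sinks for all $\p$.

\smallskip
\noindent\textbf{1) The states coincide}

\noindent We show that $x_j=\tilde x_j$ for all $\p$, by downward induction on $j$. For a sink, and in particular for $j=n$, this is the hypothesis. Otherwise, let $i>j$ be the smallest out-neighbor of $j$, and set
\[
d=x_j-\tilde x_j,\qquad
r=\sum_{k\in\NN_i\setminus\{j\}}\big(\tilde f_{i,k}(\tilde x_k)-f_{i,k}(x_k)\big).
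\]
By induction $x_i=\tilde x_i$, so \eqref{eq:model} gives
\[
f_{i,j}(\tilde x_j+d)=\tilde f_{i,j}(\tilde x_j)+r .
\]
Now vary $p_j$, with the other entries of $\p$ fixed. The function $d$ does not change, because $p_j$ cancels by \eqref{eq:integral}. Neither does $r$, because $j$ has no path to a node $k<i$. On the other hand, $\tilde x_j(t)$ takes every real value when $t>0$. Hence
\begin{equation}\label{eq:key}
    f_{i,j}\big(z+d(t)\big)=\tilde f_{i,j}(z)+r(t)
\end{equation}
for all $z\in\R$ and $t>0$. Differentiating with respect to $z$, and then with respect to $t$, we get
\begin{equation}\label{eq:mixed}
    f_{i,j}''\big(z+d(t)\big)\,\dot d(t)=0 .
\end{equation}
Since $z$ is arbitrary and $f_{i,j}''\not\equiv0$, we have $\dot d(t)=0$ for all $t>0$. As $d(0)=0$, it follows that $x_j=\tilde x_j$.

\smallskip
\noindent\textbf{2) The edge functions coincide}

\noindent Take any edge $(i,j)$ and any $z\in\R$. Using \eqref{eq:integral}, choose $p_1,\ldots,p_n$ in this order so that $x_j(1)=z$ and $x_k(1)=0$ for all $k\ne j$. Since $\x=\tilde\x$ and all the edge functions vanish at $0$, equation \eqref{eq:model} for node $i$ at $t=1$ gives $f_{i,j}(z)=\tilde f_{i,j}(z)$.
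\end{proof}

The proof of sufficiency uses less than the theorem assumes. It holds verbatim for twice continuously differentiable functions that vanish at $0$. It also needs nonlinearity only on the edge from each non-sink node to its smallest out-neighbor. For instance, $f_{3,1}$ and $f_{4,2}$ may be linear in Fig.~\ref{fig:dag}.

\section{Identifiability conditions for trees}\label{sec:trees}

A tree is a DAG that still has no cycle when the directions of its edges are ignored. Path graphs are a special case. In the proof above, the derivative with respect to $z$ serves only to eliminate $r$. In a tree we can instead make $r$ vanish by switching off the other branches, as in \cite{vizuete2023nonlinear,anantharaman2026}. One derivative is then enough, and this is why linear functions are allowed.

\begin{theorem}[Trees {\cite[Theorem~1]{anantharaman2026}}]\label{th:trees}
Let $\G$ be a tree satisfying Assumptions~\ref{ass:graph} and~\ref{ass:full}. Then $\G$ is identifiable in $\Fone$ if and only if every sink is measured. In that case, it is identifiable from the experiments (a) alone, and from the experiments (b) alone.
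\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{th:DAG}, only the deduction of $\dot d=0$ from \eqref{eq:key} has to be changed. Let $A_k$ consist of the node $k$ and all the nodes with a path to $k$. Setting $\p$ to zero outside $A_j$ does not affect $d$, so we may do so. For $k\in\NN_i\setminus\{j\}$, the sets $A_j$ and $A_k$ are disjoint, since a common node would connect $j$ to $k$ through nodes smaller than $i$ and so close an undirected cycle through $i$. Thus $\p$ vanishes on $A_k$, and \eqref{eq:integral} gives $x_k=\tilde x_k=0$. Hence $r=0$, and the derivative of \eqref{eq:key} with respect to $t$ is
\[
f_{i,j}'\big(z+d(t)\big)\,\dot d(t)=0 .
\]
Since $f_{i,j}(0)=0$ and $f_{i,j}\not\equiv0$, we have $f_{i,j}'\not\equiv0$, and therefore $\dot d=0$.
\end{proof}

\section{Identifiability of networks with cycles}\label{sec:cycles}

Cycles and self-loops are left for future work in \cite{anantharaman2026}. In their presence, the experiments (b) may fail. Indeed, let $c\neq0$ and consider
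\[
\dot x_1=c\,x_2^3,\qquad \dot x_2=-c\,x_1^3,\qquad \dot x_3=x_1^4+x_2^4 .
\]
The sum $x_1^4+x_2^4$ is constant in time, so the measurement of the sink 3 does not depend on $c$, whatever the initial condition.

Nevertheless, \eqref{eq:key} only expresses that $x_j(t)$ can be moved without moving the other states in the equation of node $i$. In any digraph, a short pulse achieves this in the limit. We therefore consider a third family of experiments:
\begin{itemize}
    \item[(c)] zero initial conditions and arbitrary piecewise constant excitation signals with finitely many switching times.
\end{itemize}
Since solutions may now escape in finite time, the equalities in Definition~\ref{def:identifiability} and below are understood on the interval where both $\x$ and $\tilde\x$ exist. The condition that we obtain is the one found in discrete time in \cite{vizuete2026nonlinear}.

\begin{theorem}[General digraphs]\label{th:cycles}
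Let $\G$ be a digraph, possibly with cycles and self-loops, satisfying Assumptions~\ref{ass:graph} and~\ref{ass:full}. Then $\G$ is identifiable in $\Ftwo$ from the experiments (c) if and only if every unmeasured node has a path to a measured node.
\end{theorem}

\begin{proof}
Let $U$ be the set of unmeasured nodes with no path to a measured node. No edge leaves $U$. If $U\neq\emptyset$, then some edge ends in $U$ by weak connectivity, and multiplying its function by 2 changes no state outside $U$. This proves necessity.

For sufficiency, suppose that $x_i=\tilde x_i$ in all the experiments (c), and let $j\in\NN_i$. We show that $x_j=\tilde x_j$ in all these experiments and that $f_{i,j}=\tilde f_{i,j}$. The theorem then follows by moving backwards along paths from the measured nodes.

Write \eqref{eq:model} as $\dot\x=\Phi(\x)+\uu$. In every experiment, we have
\begin{equation}\label{eq:Phi}
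\Phi_i(\x(t))=\tilde\Phi_i(\tilde\x(t))
\end{equation}
between the switching times, and hence at all times by continuity. Fix an experiment, a time $t>0$ and $a\in\R$. From time $t$ onwards, replace the input by $(a/\varepsilon)\e_j$, where $\varepsilon>0$ and $\e_j$ is the $j$th unit vector. The new state $\y(s)$ at time $t+\varepsilon s$ satisfies
\[
\frac{d\y}{ds}=\varepsilon\,\Phi(\y)+a\e_j,\qquad \y(0)=\x(t).
\]
For $\varepsilon=0$, the solution is $\x(t)+sa\e_j$. Since $\Phi$ is locally Lipschitz, continuous dependence on parameters \cite[Theorem~3.5]{khalil2002} shows that $\y$ exists on $[0,1]$ for small $\varepsilon$, and that $\y(1)\to\x(t)+a\e_j$ as $\varepsilon\to0$. The same holds for $\{\tilde f\}$. Applying \eqref{eq:Phi} to the new experiment at time $t+\varepsilon$ and letting $\varepsilon\to0$, we obtain
\[
\Phi_i(\x(t)+a\e_j)=\tilde\Phi_i(\tilde\x(t)+a\e_j).
\]
For $a=z-\tilde x_j(t)$, this is \eqref{eq:key}, with $d$ and $r$ defined as before. The function $d$ is continuously differentiable because $u_j$ cancels, so \eqref{eq:mixed} again gives $d=0$. Taking $z=0$ in \eqref{eq:key} now shows that $r=0$, and hence $f_{i,j}=\tilde f_{i,j}$.
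\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

We gave a short proof that, with a known topology and full excitation, a continuous-time DAG is identifiable in $\Ftwo$ exactly when its sinks are measured, with either constant inputs or initial conditions as experiments. The smallest out-neighbor of a node provides the identity \eqref{eq:key}, its mixed derivative determines the state of that node, and the states determine the edges. The same identity covers trees in $\Fone$ and, with piecewise constant inputs, general digraphs in $\Ftwo$.

For networks with cycles, we showed that initial conditions alone are not always enough, but we did not settle whether constant inputs alone are. Our results also concern only uniqueness from exact measurements. A quantitative version of \eqref{eq:mixed} could help to estimate how measurement errors grow with the distance to the sinks.

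\begin{thebibliography}{9}

\bibitem{hendrickx2019identifiability}
J.~M. Hendrickx, M.~Gevers, and A.~S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' \emph{IEEE Transactions on Automatic Control}, vol.~64, no.~6, pp.~2240--2253, 2019.

\bibitem{vizuete2023nonlinear}
R.~Vizuete and J.~M. Hendrickx, ``Nonlinear network identifiability: The static case,'' arXiv:2309.06854, 2023.

\bibitem{vizuete2026nonlinear}
R.~Vizuete and J.~M. Hendrickx, ``Nonlinear network identifiability with full excitations,'' arXiv:2405.07636, 2024.

\bibitem{anantharaman2026}
R.~Anantharaman, R.~Vizuete, J.~M. Hendrickx, and A.~Mauroy, ``Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations,'' arXiv:2603.03943, 2026.

\bibitem{khalil2002}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

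\end{document}
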